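# A Short Proof of the Fertonani–Duman Upper Bounds on the Capacity of the Binary Deletion Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a closed-form upper bound on the capacity of the independent and identically distributed binary deletion channel, valid for every deletion probability $0<d<1$. It implies all the capacity upper bounds tabulated by Fertonani and Duman, together with their limiting bounds for $d\to0^+$ and $d\to1^-$. Those results came from numerical optimization over alphabets of up to $2^{17}$ words, and $2^{22}$ words for one limit. Our proof consists of one scalar inequality, a telescoping sum and a geometric series. For $d\ge1/2$, it shows that the capacity is less than $0.3885(1-d)$. The best computer-assisted bounds remain tighter.

## I. Introduction

In the binary deletion channel, an input word $\mathbf X$ of $N$ bits loses each bit independently with probability $d$. The receiver sees the word $\mathbf Y$ of surviving bits, in order but without their positions. By Dobrushin's theorem [1], the capacity is

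$$
C(d)=\lim_{N\to\infty}\frac1N\max_{P(\mathbf X)}I(\mathbf X;\mathbf Y). \tag{1}
$$

Throughout, $0<d<1$ and $p=1-d$. Logarithms are to base two, and $h$ is the binary entropy function.

No formula for (1) is known. Mitzenmacher and Drinea [2] proved that $C(d)\ge0.1185(1-d)$, so the erasure bound $C(d)\le 1-d$ has the right order. Diggavi, Mitzenmacher and Pfister [3] improved the erasure bound by giving side information to the receiver. Fertonani and Duman [4] then introduced four genie-aided systems and evaluated them with the Blahut–Arimoto algorithm (BAA). Their main result is the resulting set of explicit bounds: a table covering 27 values of $d$, and the limits

$$
\liminf_{d\to0^+}\frac{1-C(d)}{d}\ge4.19,
\qquad
\limsup_{d\to1^-}\frac{C(d)}{1-d}\le0.49. \tag{2}
$$

That a genie cannot reduce capacity is quickly shown. The difficulty lies in evaluating the genie-aided systems, which takes optimizations over as many as $2^{17}$ input words, and $2^{22}$ for the first limit.

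Later improvements for intermediate and large $d$ also rest on computation. Rahmati and Duman [5] showed that $C(d)/(1-d)$ is nonincreasing and applied this to a value computed in [4]. Rubinstein and Con [6] and Pinto and Ribeiro [7] ran the BAA on longer words. Soysal [8] proved $C(d)\le(1-d)/4$ for $d\ge0.65$ with a certificate of $2^{33}$ inequalities. Papailiopoulos [9] gave a computer-assisted approximation of $C(d)$ with error below $0.0095$ for all $d$.

The computer-free bounds that we know of do not recover the table in [4]. Those in [10], [11] are asymptotic as $d\to0^+$. Cheraghchi's golden-ratio bound [12] is about $0.694(1-d)$ for $d\ge1/2$.

Here we obtain the whole table and both limits from one formula.

*Theorem 1:* Let $0<d<1$, $\delta=\min\{d,1/2\}$ and $g=2^{-h(\delta)}$. Then

$$
C(d)\le(1-d)\log\rho,
\qquad
\rho=\frac{1+g+\sqrt{(1+g)^2-4g\delta}}{2}. \tag{3}
$$

The closest earlier argument is Soysal's. He adds one input bit at a time, bounds the entropy increment through a short output context [8, Lemma 5.2], and telescopes with a potential stored in $2^{26}$ entries. We use the same scheme; a related one appears in [9]. The new step is Lemma 1 below, which lets the potential be simply $d$ times the entropy of the last received bit. Comparison with an auxiliary output distribution is standard [3], [12], and the passage to $d>1/2$ is the channel composition of [5], [8].

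Section II bounds the output entropy for a fixed input, and Section III deduces Theorem 1. These two sections contain the entire proof. For completeness, Section IV proves the four parametric inequalities of [4]. Section V compares (3) with the explicit bounds of [4], and Section VI concludes.

## II. A Useful Entropy Inequality

In this section, $0<d\le1/2$. For $y,z\ge0$, let

$$
\phi(y,z)=(y+z)\,h\!\left(\frac{y}{y+z}\right),\qquad \phi(0,0)=0.
$$

A probability vector $(a,b,c)$ then has entropy $h(a)+\phi(b,c)$. By Gibbs' inequality,

$$
\phi(y,z)\le-y\log s-z\log s'
\qquad\text{if } s,s'>0,\ s+s'\le1. \tag{4}
$$

*Lemma 1:* For $0<d\le 1/2$ and all $a,b,c\ge0$,

$$
\phi(a+db,\;pb+c)\ \ge\ d\,\phi(b,c)+p\,\phi(a,b+c)+pb\log\frac1p. \tag{5}
$$

By continuity, we may assume $a,b,c>0$. Set

$$
u=\frac{a+db}{a+b+c},\qquad r=u^{1/p},\qquad m=\left(\frac{1-u}{1-r}\right)^{p/d}.
$$

For a nonnegative function $F$ on $[0,1]$, write $\|F\|=\big(\int_0^1F(t)^{d/p}\,\mathrm dt\big)^{p/d}$. Since $0<d/p\le1$, Minkowski's inequality holds in the reverse direction, $\|F+G\|\ge\|F\|+\|G\|$ [13]. Direct integration gives $\|t\|=p^{p/d}$ and

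$$
\frac{p^{p/d}}{m}=\|u+(1-u)t\|\ \ge\ u+(1-u)\,p^{p/d}.
$$

Hence $s=um\,p^{-p/d}$ and $s'=(1-u)m$ satisfy $s+s'\le1$. Apply (4) with the pairs $(s,s')$ and $(r,1-r)$. Since $p\log r=\log u$ and $d\log m+p\log(1-r)=p\log(1-u)$, we obtain

$$
\begin{aligned}
d\,\phi(b,c)+p\,\phi(a,b+c)
&\le-db\log s-dc\log s'-pa\log r-p(b+c)\log(1-r)\\
&=-(a+db)\log u-(pb+c)\log(1-u)+pb\log p\\
&=\phi(a+db,\;pb+c)+pb\log p .
\end{aligned}
$$

This is (5). ∎

We next show that an output with many runs must have large entropy, even when the input is known. A run is a maximal block of equal bits. Given a binary word $\mathbf y$, discard its leading zeros. Let $n_1$ be the number of runs that remain, and let $n_2$ count those of length at least two. Define the weight

$$
w_d(\mathbf y)=n_1\,h(d)+n_2\log\frac1{1-d}. \tag{6}
$$

*Lemma 2:* For $0<d\le1/2$ and every fixed input $x_1\cdots x_N$, $N\ge0$, the output satisfies

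$$
H(\mathbf Y)\ge E[w_d(\mathbf Y)]. \tag{7}
$$

Let $\mathbf Z_t$ be the word $00$ followed by the survivors of $x_1\cdots x_t$, and let $e_t$ be the entropy of its last bit. We show that

$$
H(\mathbf Z_t)-d\,e_t-E[w_d(\mathbf Z_t)] \tag{8}
$$

is nondecreasing in $t$. This suffices, because (8) vanishes at $t=0$, $e_N\ge0$, and $\mathbf Z_N$ has the same entropy and weight as $\mathbf Y$.

Fix $t\ge1$. Let $K$ be the number of consecutive copies of $x_t$ at the end of $\mathbf Z_{t-1}$. Write $\alpha,\beta,\gamma$ for the probabilities of $K=0$, $K=1$ and $K\ge2$. Let $B$ be the indicator that $x_t$ survives, which is independent of $\mathbf Z_{t-1}$.

The last bit differs from $x_t$ with probability $\alpha$ before this step, and with probability $d\alpha$ after it. Thus

$$
e_{t-1}=h(\alpha),\qquad e_t=h(d\alpha). \tag{9}
$$

A surviving bit raises $n_1$ by one if $K=0$, raises $n_2$ by one if $K=1$, and otherwise changes neither. (Because of the prefix $00$, the first two cases never concern the leading zeros.) Therefore

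$$
E[w_d(\mathbf Z_t)]-E[w_d(\mathbf Z_{t-1})]=p\alpha\,h(d)+p\beta\log\frac1p. \tag{10}
$$

The word $\mathbf Z_t$ ends in exactly $K+B$ copies of $x_t$, so $S=\min\{K+B,2\}$ is a function of $\mathbf Z_t$. The law of $S$ is $(\alpha,\beta,\gamma)$ given $B=0$, and $(0,\alpha,1-\alpha)$ given $B=1$. Its unconditional law is $(d\alpha,\;p\alpha+d\beta,\;p\beta+\gamma)$. Since $H(\mathbf Z_t\mid B)=H(\mathbf Z_{t-1})$,

$$
\begin{aligned}
H(\mathbf Z_t)-H(\mathbf Z_{t-1})
&=I(B;\mathbf Z_t)\ \ge\ I(B;S)\\
&=h(d\alpha)-h(\alpha)+\phi(p\alpha+d\beta,\;p\beta+\gamma)-d\,\phi(\beta,\gamma)\\
&\ge h(d\alpha)-h(\alpha)+p\,\phi(p\alpha,1-\alpha)+p\beta\log\frac1p\\
&=d\,[h(d\alpha)-h(\alpha)]+p\alpha\,h(d)+p\beta\log\frac1p .
\end{aligned}
$$

The second inequality is Lemma 1 with $(a,b,c)=(p\alpha,\beta,\gamma)$. The last line uses

$$
h(d\alpha)+\phi(p\alpha,1-\alpha)=h(\alpha)+\alpha\,h(d),
$$

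where both sides are the entropy of $(d\alpha,p\alpha,1-\alpha)$. Comparison with (9) and (10) shows that (8) is nondecreasing. ∎

## III. The Closed-Form Upper Bound

We now prove Theorem 1. For every $0<d<1$ and every input distribution,

$$
H(\mathbf Y\mid\mathbf X)\ge E[w_\delta(\mathbf Y)]. \tag{11}
$$

For $d\le1/2$, this is Lemma 2 averaged over the input. For $d>1/2$, first delete bits with probability $2d-1$ to get a word $\mathbf X'$, and then delete bits of $\mathbf X'$ with probability $1/2$. The cascade is the original channel, and $H(\mathbf Y\mid\mathbf X)\ge H(\mathbf Y\mid\mathbf X,\mathbf X')=H(\mathbf Y\mid\mathbf X')$. Lemma 2, applied to the second stage, gives (11).

The number $\rho$ is the larger root of $z(z-1)=g(z-\delta)$. It exceeds one, since the left side is the smaller at $z=1$. Fix $z>\rho$, and give each finite binary word $\mathbf y$ the mass $2^{-w_\delta(\mathbf y)}z^{-|\mathbf y|}$, where $|\mathbf y|$ is its length.

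A word is specified by its number of leading zeros and the lengths of its subsequent runs, and its mass factors accordingly. Summed over all lengths, one subsequent run contributes

$$
\sigma=g\left(\frac1z+(1-\delta)\sum_{k\ge2}z^{-k}\right)=\frac{g(z-\delta)}{z(z-1)}<1 .
$$

The total mass is therefore the finite number $A=(1-1/z)^{-1}(1-\sigma)^{-1}$, which does not depend on $N$. Gibbs' inequality for the normalized masses, with $E|\mathbf Y|=N(1-d)$, yields

$$
H(\mathbf Y)\le E[w_\delta(\mathbf Y)]+N(1-d)\log z+\log A. \tag{12}
$$

Subtracting (11) from (12) leaves

$$
I(\mathbf X;\mathbf Y)\le N(1-d)\log z+\log A .
$$

Divide by $N$, let $N\to\infty$, and then let $z\downarrow\rho$. This proves Theorem 1. ∎

## IV. The Four Genie-Aided Bounds

The numbers in [4] come from four parametric inequalities. Theorem 1 does not use them. We prove them here, by the side-information argument of [4], so that the general form of that result is also covered.

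Let $f(L,R)$ be the capacity of the channel that keeps a uniformly chosen set of $R$ of its $L$ input positions. Let $\pi(L,R)=\binom LRp^Rd^{L-R}$. For integer parameters $D\ge0$, $R\ge0$ and $L\ge1$, each of the following is an upper bound on $C(d)$:

$$
\begin{aligned}
C_1&=\frac{d^2}{D+1}\sum_{\ell\ge D}f(\ell,\ell-D)\,\pi(\ell,\ell-D),
& C_2&=\frac{p^2}{R+1}\sum_{\ell\ge R}[f(\ell,R)+1]\,\pi(\ell,R),\\
C_3&=\frac1L\sum_{k=0}^Lf(L,k)\,\pi(L,k),
& C_4&=\frac1L\max_{P(\mathbf X),\ |\mathbf X|=L}I(\mathbf X;\mathbf Y).
\end{aligned}
$$

Suppose that $G$ is independent of $\mathbf X$ and specifies a division of the input into consecutive blocks whose deletion patterns are independent given $G$. If $\mathbf Y_i$ is the output of block $i$, then

$$
I(\mathbf X;\mathbf Y)\le I(\mathbf X;\mathbf Y_1,\mathbf Y_2,\dots\mid G)
\le E\sum_i(\text{capacity of block } i \text{ given } G). \tag{13}
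$$

Blocks of length $L$ give $C_4$ when $G$ is constant, and $C_3$ when $G$ lists their output lengths.

For $C_1$, cut after every $(D+1)$-th deletion and let $G$ list the cuts. A complete block has length $\ell+1$ with probability $d\,\pi(\ell,\ell-D)$, and then has capacity $f(\ell,\ell-D)$. Its mean length is $(D+1)/d$. For $C_2$, cut after every $(R+1)$-th survivor. The corresponding quantities are $p\,\pi(\ell,R)$, $f(\ell,R)+1$ and $(R+1)/p$. In both cases the final incomplete block has bounded expected length. By the renewal-reward theorem, the right side of (13), divided by $N$, tends to the mean capacity of a block divided by its mean length. This ratio is $C_1$ or $C_2$, respectively.

The truncated versions $C_1^*$ and $C_2^*$ in [4] only replace $f$ by upper estimates. These come from $f(L,R)\le R$ and, for $1\le R\le L$, from

$$
f(L+1,R)\le f(L,R),\qquad
f(L+1,R)\le\frac{L+1-R}{L+1}f(L,R)+\frac{R}{L+1}[f(L,R-1)+1].
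$$

Both follow from (13) with a single block. For the first, $G$ is a uniformly chosen deleted position. For the second, $G$ tells whether the last bit survives.

## V. Discussion of the Proposed Bound

Table I evaluates (3) at every $d\le1/2$ tabulated in [4]. In each case, (3) implies the bound stated there.

**Table I.** Upper bounds on $C(d)$. The third column is rounded up.

| $d$ | $\rho$ | Bound (3) | Bound from [4] |
|:-:|:-:|:-:|:-:|
| 0.01 | 1.9407 | 0.9470 | 0.963 |
| 0.02 | 1.8971 | 0.9053 | 0.926 |
| 0.03 | 1.8598 | 0.8684 | 0.891 |
| 0.04 | 1.8269 | 0.8347 | 0.858 |
| 0.05 | 1.7971 | 0.8035 | 0.826 |
| 0.10 | 1.6794 | 0.6732 | 0.689 |
| 0.15 | 1.5936 | 0.5715 | 0.579 |
| 0.20 | 1.5269 | 0.4885 | 0.491 |
| 0.25 | 1.4732 | 0.4192 | 0.420 |
| 0.30 | 1.4289 | 0.3605 | 0.362 |
| 0.35 | 1.3918 | 0.3100 | 0.315 |
| 0.40 | 1.3601 | 0.2663 | 0.275 |
| 0.45 | 1.3329 | 0.2280 | 0.241 |
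| 0.50 | 1.3090 | 0.1943 | 0.212 |

For $d\ge1/2$ we have $\delta=g=1/2$, and (3) becomes

$$
C(d)\le(1-d)\log\frac{3+\sqrt5}{4}<0.3885\,(1-d). \tag{14}
$$

The remaining 13 entries in [4], from $d=0.55$ to $d=0.99$, all exceed $0.41(1-d)$. The smallest ratio is $0.144/0.35$, at $d=0.65$. Thus (14) implies all of them, as well as the second limit in (2).

For small $d$, we use $\rho\le1+2^{-h(d)}$ to get

$$
C(d)\le\log\big(1+2^{-h(d)}\big)=1-\tfrac12h(d)+O\big(h(d)^2\big).
$$

Since $h(d)/d\to\infty$, it follows that $(1-C(d))/d\to\infty$ as $d\to0^+$. This implies the first limit in (2). The divergence itself is known from [10], [11], which show that $1-C(d)\sim h(d)$.

These comparisons concern the values stated in [4]. We do not claim that (3) lies below $C_1,\dots,C_4$ for every choice of parameters; indeed, $C_4$ tends to $C(d)$ as $L\to\infty$. The computer-assisted bounds of [7]–[9] also improve on (3), for example at large $d$.

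## VI. Conclusions

For any fixed input, the output entropy of the deletion channel is at least an explicit weighted count of the expected output runs. Summing a geometric series turns this fact into a closed-form capacity bound. That bound implies every tabulated and limiting upper bound of Fertonani and Duman, with no numerical optimization and no stored certificate.

## References

[1] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Problems of Information Transmission*, vol. 3, no. 4, pp. 11–26, 1967.

[2] M. Mitzenmacher and E. Drinea, "A simple lower bound for the capacity of the deletion channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

[3] S. Diggavi, M. Mitzenmacher, and H. D. Pfister, "Capacity upper bounds for the deletion channel," in *Proc. IEEE ISIT*, 2007.

[4] D. Fertonani and T. M. Duman, "Novel bounds on the capacity of the binary deletion channel," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, 2010. Values are quoted from arXiv:0810.0785.

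[5] M. Rahmati and T. M. Duman, "Upper bounds on the capacity of deletion channels using channel fragmentation," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

[6] I. Rubinstein and R. Con, "Improved upper and lower bounds on the capacity of the binary deletion channel," arXiv:2305.07156, 2023.

[7] M. Pinto and J. Ribeiro, "Improved capacity upper bounds for the deletion channel using a parallelized Blahut–Arimoto algorithm," arXiv:2604.05867, 2026.

[8] Ö. Soysal, "A new upper bound on the binary deletion channel capacity," arXiv:2609.13351, 2026.

[9] D. Papailiopoulos, "Binary deletion channel capacity to within one hundredth of a bit," arXiv:2609.19412, 2026.

[10] A. Kalai, M. Mitzenmacher, and M. Sudan, "Tight asymptotic bounds for the deletion channel with small deletion probabilities," in *Proc. IEEE ISIT*, 2010.

[11] Y. Kanoria and A. Montanari, "On the deletion channel with small deletion probability," in *Proc. IEEE ISIT*, 2010; arXiv:0912.5176.

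[12] M. Cheraghchi, "Capacity upper bounds for deletion-type channels," *J. ACM*, vol. 66, no. 2, 2019; arXiv:1711.01630.

[13] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952, ch. VI.
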